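\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newcommand{\re}{{\mathbb R}}
\newcommand{\co}{{\mathbb C}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rea}{{\rm Re}\,}
\newcommand{\sect}[1]{\bigskip\begin{center}\large\textbf{#1}\end{center}\medskip}
\newcommand{\pf}{\noindent{\tt Proof.} }
\newcommand{\epf}{{\hfill$\Box$}\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newtheorem{defi}{Definition}

\title{Cut tail points under weak damping:\\
a L\'evy--Khinchin criterion and NP-hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cut tail point $T_{cut}(A)$ of a Hurwitz matrix $A$ bounds the switching
intervals that matter for the stability of a linear switching system. For a planar
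oscillator it is at most half the period, however weak the damping. Does it stay
bounded for several oscillators? We answer this for real matrices whose eigenvalues
are $i\omega_j-\eps\gamma_j$ and their conjugates, where the frequencies
$\omega_j>0$ are distinct, $\Rea\gamma_j>0$, and $\eps\to0$. The cut tail point is
bounded if and only if the frequencies are commensurable and the vector $\gamma$ has
a representation of L\'evy--Khinchin type. Outside the cone of such vectors it has
the largest possible order $1/\eps$. For commensurable frequencies and $\gamma$ in
the interior of the cone we find two terms of its asymptotics. By relating this cone
to the cut cone, we prove that $T_{cut}$ is NP-hard to approximate within the factor
$2^{N^{1-\eta}}$, for every fixed $\eta\in(0,1)$. Here $N$ is the binary length of
the matrix, and the dimension is not fixed.
\end{abstract}

\sect{1. Introduction}

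Consider the equation $\dot x=A(t)x$ in $\re^d$, where the function $A(\cdot)$ is
piecewise constant and takes values in a compact set of Hurwitz matrices, the
{\em regimes}. Its intervals of constancy are the {\em switching intervals}. Each
interval of a regime $A$ has length at least $m(A)>0$, the {\em dwell time}. This
linear switching system is {\em stable} if every trajectory converges to zero.

Kamalov and Protasov~\cite{KP,PK} proved that, in deciding stability, one may discard
all switching laws that stay in a regime $A$ longer than $m(A)+T_{cut}(A)$. The
{\em cut tail point} $T_{cut}(A)$ is the last moment at which a generic solution of
$\dot x=Ax$ lies on the boundary of the convex hull of $\{\pm x(t)\mid t\ge0\}$.
They derived equations for this number when $d=2$, and a numerical algorithm for
larger $d$, which was developed further in~\cite{PK2}.

If $d=2$ and the eigenvalues are $-\eps\pm i\omega$, then after time $\pi/\omega$
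the trajectory is back on the same line through the origin, and closer to the origin.
Hence $T_{cut}\le\pi/\omega$ for all $\eps$, although the relaxation time is $1/\eps$.
This is the situation in which the restriction of switching intervals saves the most.
We ask whether the effect survives in higher dimensions: {\em when does the cut tail
point of a weakly damped regime stay bounded?} We work in the following setting.
\smallskip

\noindent\textbf{Assumption 1.} The frequencies $\omega_1,\dots,\omega_n$ are positive
and distinct. The numbers $\gamma_1,\dots,\gamma_n\in\co$ have positive real parts.
\smallskip

\noindent\textbf{Assumption 2.} $A_\eps$ is a real matrix of size $d=2n$ whose
eigenvalues are $i\omega_j-\eps\gamma_j$ and their conjugates. The number $\eps>0$ is
small enough for these eigenvalues to be distinct.
\smallskip

The answer depends on a closed convex cone $\cL\subset\co^n$ determined by the
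frequencies. For commensurable frequencies it is described by a L\'evy--Khinchin
formula. Theorem~\ref{th.main} states that $T_{cut}(A_\eps)$ is bounded as $\eps\to0$
precisely when the frequencies are commensurable and $\gamma\in\cL$, and that it has
order $1/\eps$ precisely when $\gamma\notin\cL$. For example, it is bounded for the
eigenvalues $-\eps\pm i$, $-9\eps\pm3i$, and has order $1/\eps$ for $-\eps\pm i$,
$-10\eps\pm3i$. So adding damping to one mode can multiply the cut tail point by an
arbitrarily large factor. By Proposition~\ref{p.real}, such long intervals do decide
the stability of suitable systems with two regimes.

For commensurable frequencies and $\gamma\in{\rm int}\,\cL$, we find two terms of the
asymptotics (Theorem~\ref{th.asym}). Under the same conditions we show that additional
strongly damped modes either keep $T_{cut}$ bounded or make it grow logarithmically,
with an explicit constant (Theorem~\ref{th.log}). Finally, the jump from bounded
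values to $1/\eps$ implies that $T_{cut}$ is NP-hard to compute even very roughly, if
the dimension is not fixed and the entries are written in binary
(Theorem~\ref{th.np}).

The general estimates known to us do not distinguish these cases. Tur\'an's inequality
for exponential sums (see~\cite{E}) gives only $T_{cut}(A_\eps)=O(1/\eps)$. The
discrete-time counterpart of $T_{cut}$ is the admissibility index of Gilbert and
Tan~\cite{GT}, for which Ossareh and Kolmanovsky~\cite{OK} give computable upper
bounds. NP-hardness is known for problems about one given sparse polynomial~\cite{Pl}
or exponential sum~\cite{BDJB}. Those reductions can store the input in the
coefficients, whereas $T_{cut}$ depends on the spectrum alone. We know of no earlier
boundedness criterion or hardness result for $T_{cut}$.

\sect{2. Essential lengths and the cone of dampings}

All matrices whose cut tail points we study have simple eigenvalues. For such a
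Hurwitz matrix $A$, let $\cP_A$ be the space of quasipolynomials
$p(t)=(v,e^{tA}u)$ with $u,v\in\re^d$. We write $\|p\|_I$ for the supremum of $|p|$
on $I$. We use $T_{cut}$ only through the following characterization
(\cite{KP}, Theorem~2 of the arXiv version).
\smallskip

\noindent\textbf{Theorem A.} {\em A number $T>0$ satisfies $T\le T_{cut}(A)$ if and
only if $p(T)=\|p\|_{\re_+}$ for some nonzero $p\in\cP_A$.}
\smallskip

Tur\'an's inequality (\cite{E}, Lemma~12.1) states that a sum $q$ of $d$ exponentials
whose exponents have nonpositive real parts satisfies
$|q(t)|\le(2et/T)^d\|q\|_{[0,T]}$ for $t>T>0$. Let $-\alpha$ be the largest real part
of an eigenvalue of $A$. Taking $q=e^{\alpha t}p$ and $T=d/\alpha$, we get
$|p(sT)|\le(2se^{2-s})^d\|p\|_{\re_+}$ for $s>1$. Since $2se^{2-s}<1$ for $s\ge5$,
\begin{equation}\label{eq.turan}
T_{cut}(A)\ \le\ 5d/\alpha .
\end{equation}

\begin{defi}
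A length $T>0$ is {\em essential} for $A$ if $\|p\|_{[0,T]}<\|p\|_{\re_+}$ for some
$p\in\cP_A$.
\end{defi}

By Theorem~A, an essential length is smaller than $T_{cut}(A)$. The lower bounds in
our theorems are obtained by exhibiting essential lengths. They therefore have a
direct meaning for switching systems.

\begin{prop}\label{p.real}
Let $T$ be essential for $A$ and let $0<m\le T$. There is a Hurwitz matrix $B$ such
that the system $\{A,B\}$ with dwell time $m$ is unstable, although every trajectory
whose intervals of the regime $A$ do not exceed $T$ tends to zero.
\end{prop}

\pf After a small perturbation and a scaling, we have $p(t)=(v,e^{tA}u)$ with $p(0)>0$
and $\|p\|_{[0,T]}<1<|p(t_1)|$ for some $t_1>T$. The matrix $\Pi=uv^{\top}/p(0)$ is a
projection. For $L>0$, the matrix $B=m^{-1}\ln p(0)\,\Pi-L(I-\Pi)$ is Hurwitz, and
$$
e^{sB}\ =\ p(0)^{s/m-1}\,uv^{\top}+e^{-Ls}(I-\Pi).
$$
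Choose $\eta>0$ so that the norm $|y|_*=\max_{t\in[0,T]}|(v,e^{tA}y)|+\eta|y|$
satisfies $|u|_*<1$. For $t\in[0,T]$ we have $|uv^{\top}e^{tA}y|_*\le|u|_*|y|_*$.
Hence, for large $L$, the matrices $e^{sB}e^{tA}$ with $s\ge m$ and $t\in[0,T]$ are
uniform strict contractions, and the restricted trajectories tend to zero. On the
other hand, the spectral radius of $e^{mB}e^{t_1A}$ tends to $|p(t_1)|>1$ as
$L\to\infty$.
\epf

We turn to the matrices $A_\eps$ and write $T_\eps=T_{cut}(A_\eps)$. Products and
functions of vectors in $\co^n$ are taken coordinatewise. We put $\one=(1,\dots,1)$,
$|v|=\max_j|v_j|$, and fix a number $g\ge|\gamma|$. A {\em functional} is a real
linear map $f(v)=\Rea\sum_jc_jv_j$; in particular, $\ell(v)=\Rea\sum_jv_j$. The space
$\cP_{A_\eps}$ consists of the functions $f(x(t))$, where
$$
x(t)=e^{t(i\omega-\eps\gamma)},\qquad |x(t)-e^{it\omega}|\le g\eps t\quad(t\ge0).
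$$
If the frequencies are commensurable, then $P$ denotes the least positive number
with $e^{iP\omega}=\sigma\one$ for some sign $\sigma=\pm1$.

Let $K$ be the closure of the set $\{\pm e^{it\omega}\mid t\in\re\}$. It is a compact
group. Hence, for each $\eta>0$, the points $\pm e^{it\omega}$ are $\eta$-dense in $K$
when $t$ runs over any sufficiently long segment. Let $\Omega$ be the convex hull of
$K$, and let
$$
\|f\|\ =\ \max_{\Omega}f\ =\ \sup_t|f(e^{it\omega})| .
$$
The coefficient $c_j$ is the mean value of $2f(e^{it\omega})e^{-it\omega_j}$.
Therefore
\begin{equation}\label{eq.coef}
|f(v)|\ \le\ 2n\,\|f\|\,|v| .
\end{equation}
Thus $\Omega$ is the unit ball of a norm $\|\cdot\|$ on the real space $\co^n$. This
norm satisfies $\|uv\|\le\|u\|\,\|v\|$, and $\|zv\|=\|v\|$ for $z\in K$.
Considering $t\in[0,\eps^{-1/2}]$, we see that, uniformly in $f$,
\begin{equation}\label{eq.dense}
\sup_{t\ge0}|f(x(t))|\ \ge\ (1-o(1))\,\|f\|,\qquad\eps\to0 .
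\end{equation}
Shifting the quasipolynomial of Theorem~A by $T_\eps$, we obtain an
{\em extremal functional} $f$, which depends on $\eps$ and satisfies
\begin{equation}\label{eq.ext}
\|f\|=1,\qquad |f(x(t))|\le f(\one)\quad\mbox{for all }t\ge-T_\eps .
\end{equation}
By~(\ref{eq.dense}), we have $f(\one)\to1$ as $\eps\to0$.

\begin{defi}
The {\em cone of dampings} $\cL$ is the closure of the convex cone
$\{a(\one-w)\mid a\ge0,\ w\in\Omega\}$. Equivalently, it is the closed convex cone
generated by the vectors $\one\pm e^{it\omega}$, $t\in\re$.
\end{defi}

The vector $\one$ is interior to $\cL$, and all coordinates of vectors in $\cL$ have
nonnegative real parts. For rationally independent frequencies, $K$ is the whole torus
and this is the only restriction. All other restrictions come from resonances.

The next lemma is a finite-dimensional form of the classical description of generators
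of convolution semigroups; see Hunt~\cite{H} and, for complex measures,
Faraut~\cite{F}.

\begin{lemma}\label{l.cone}
Let $v\in\co^n$.

{\rm(i)} $v\notin\cL$ if and only if $f(v)<0$ for some $f$ with $f(\one)=\|f\|=1$.

{\rm(ii)} If $v\in\cL$, then $\|e^{-sv}\|\le1$ for all $s\ge0$.

{\rm(iii)} If $v\in{\rm int}\,\cL$, then there are $\delta,a>0$ such that
\begin{equation}\label{eq.int}
f(v)\ \ge\ \delta-a\,(1-f(\one))\qquad\mbox{whenever }\|f\|=1 .
\end{equation}

{\rm(iv)} If the frequencies are commensurable, then $\cL$ consists of the vectors
\begin{equation}\label{eq.LK}
ib\,\omega+k\,\omega^2+a(\one-w),\qquad b\in\re,\quad k,a\ge0,\quad w\in\Omega .
\end{equation}
\end{lemma}

\pf (i) The dual cone of $\cL$ consists of the functionals with $f(\one)=\|f\|$.

(ii) If $v=a(\one-w)$, then $e^{-sv}=e^{-sa}\sum_k(sa)^kw^k/k!\in\Omega$. The general
case follows by passing to the limit.

(iii) A convex set and its closure have the same interior. Hence
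$v=\delta\one+a'(\one-w)$ with $\delta>0$, $a'\ge0$, $w\in\Omega$. Take $a=a'+\delta$.

(iv) The expansion $\one-e^{it\omega}=-it\omega+t^2\omega^2/2+O(t^3)$, used for $t$
and $-t$, shows that $\pm i\omega$ and $\omega^2$ belong to $\cL$. It remains to check
that the set~(\ref{eq.LK}) is closed. Pass to the quotient by the line $i\re\omega$,
on which line $\ell$ vanishes. Near $\one$, the group $K$ consists of the points
$e^{it\omega}$ with small $t$. So in the quotient the points
$(\one-z)/\ell(\one-z)$, $z\in K\setminus\{\one\}$, tend to $\omega^2/\ell(\omega^2)$
as $z\to\one$. Together with this limit they form a compact subset of the hyperplane
$\ell=1$. Such a set generates a closed convex cone.
\epf

The three terms of~(\ref{eq.LK}) are the drift, the diffusion and the jumps of a
L\'evy process on $K$. To handle the boundary of $\cL$, we need a strict and
quantitative form of~(ii).

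\begin{lemma}\label{l.decay}
If $\gamma\in\cL$ satisfies Assumption~1, then there is $c>0$ such that
$\|e^{-s\gamma}\|\le1-c\,\min\{1,s\}^{2n}$ for all $s\ge0$.
\end{lemma}

\pf By Lemma~\ref{l.cone}(ii) and submultiplicativity, it suffices to consider
$s\le1$. Recall that $d=2n$, and put $a=1/(d+1)$. By Carath\'eodory's theorem, the
point $e^{-s\gamma/d}\in\Omega$ is a convex combination of points of $K$ in which one
point, say $z$, has weight at least $a$. Hence
$$
e^{-s\gamma/d}=zy,\qquad y=a\one+(1-a)w,\qquad w\in\Omega .
$$
Write $\|e^{-s\gamma}\|=\|y^d\|=1-\eta$, and choose $f$ with $\|f\|=1$ and
$f(y^d)=1-\eta$. The binomial formula presents $y^d$ as a convex combination of
$w^0,\dots,w^d$ with all weights at least $a^d$. Therefore
$0\le1-f(w^k)\le a^{-d}\eta$ for $k=0,\dots,d$. The same bounds hold for $1-f(y^k)$,
since $y^k$ is a convex combination of $w^0,\dots,w^k$.

The real polynomial
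$\chi(\zeta)=\prod_j(\zeta-y_j)(\zeta-\bar y_j)=\sum_k\chi_k\zeta^k$ satisfies
$\chi(y)=0$ and $\sum_k|\chi_k|\le2^d$. Consequently,
$$
\prod_{j=1}^n(1-|y_j|)^2\ \le\ \chi(1)\ =\ \sum_{k=0}^d\chi_k\bigl(1-f(y^k)\bigr)
\ \le\ (2/a)^d\,\eta .
$$
Since $|y_j|=e^{-s\,\Rea\gamma_j/d}$, the left-hand side is at least a positive
constant times $s^{2n}$.
\epf

\sect{3. The boundedness criterion}

We begin with a lower bound outside the cone. Its explicit constants will be used in
Section~5.

\begin{lemma}\label{l.out}
Suppose that $f(\one)=\|f\|=1$ and $f(\gamma)\le-\delta<0$. Then the length
$T=\delta^2/(32n^2g^3\eps)$ is essential for $A_\eps$ for all small $\eps$. If the
frequencies are integers, this holds for all $\eps\le\delta/(8\pi ng^2)$.
\end{lemma}

\pf Let $p(t)=f(x(t))$ and $s_0=\delta/(2ng^2)$. By~(\ref{eq.coef}),
$$
\|p\|_{[0,T]}\ \le\ 1+2ng\eps T\ =\ 1+\delta s_0/8 .
$$
We have $|e^{-\zeta}-1+\zeta|\le|\zeta|^2/2$ when $\Rea\zeta\ge0$. Hence, for
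$s\in[s_0/2,s_0]$,
$$
f(e^{-s\gamma})\ \ge\ 1+\delta s-ng^2s^2\ \ge\ 1+\delta s_0/4 .
$$
As $\eps\to0$, we can choose $t$ with $\eps t\in[s_0/2,s_0]$ and
$e^{it\omega}=\pm\one+o(1)$. Then $|p(t)|\ge1+\delta s_0/4-o(1)$, which proves the
first assertion. For integer frequencies and $2\pi\eps\le s_0/2$, we can take
$t\in2\pi{\mathbb Z}$, and there is no error term.
\epf

\begin{theorem}\label{th.main}
Let Assumptions~1 and~2 hold, and let $\eps\to0$.

{\rm(a)} If $\gamma\notin\cL$, then $c/\eps\le T_\eps\le C/\eps$ for some constants
$c,C>0$.

{\rm(b)} If $\gamma\in\cL$ and the frequencies are not commensurable, then
$T_\eps\to\infty$ and $\eps T_\eps\to0$.

{\rm(c)} If $\gamma\in\cL$ and the frequencies are commensurable, then
$\limsup T_\eps\le(2n+1)P$.

\noindent In particular, $T_\eps$ is bounded if and only if the frequencies are
commensurable and $\gamma$ has the form~{\rm(\ref{eq.LK})}.
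\end{theorem}

\pf Part (a) follows from Lemma~\ref{l.cone}(i), Lemma~\ref{l.out}
and~(\ref{eq.turan}).

(b) Let $\|f\|=1$, and let $f(x(t))$ attain its norm at $T_\eps$.
By~(\ref{eq.dense}),
$$
1-o(1)\ \le\ |f(x(T_\eps))|\ \le\ \|e^{-\eps T_\eps\gamma}\| ,
$$
and Lemma~\ref{l.decay} gives $\eps T_\eps\to0$. Next, fix $0<T<t_1$. The
quasipolynomials $\ell(e^{-it_1\omega}x(t))$ converge to $\sum_j\cos\omega_j(t-t_1)$
uniformly on $[0,t_1]$. As the frequencies are not commensurable, the modulus of this
sum reaches $n$ only at $t=t_1$. So every fixed $T$ is essential for small $\eps$.

(c) Write $\gamma$ in the form~(\ref{eq.LK}). Take $p(t)=f(x(t))$ with
$p(T_\eps)=\|p\|_{\re_+}=1$. By~(\ref{eq.dense}), $\|f\|\le2$ for small $\eps$. On the
half-strip $t\ge0$, $0\le y\le P$, define
$$
U(t,y)=f\bigl(x(t)e^{iy\omega}\bigr),\qquad h(t)=\max_{0\le y\le P}|U(t,y)| .
$$
Since $K=\{\pm e^{iy\omega}\mid0\le y\le P\}$, the number $h(t)$ is the norm of the
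functional $v\mapsto f(x(t)v)$. In particular, $|f(x(t)e^{iy\omega}w)|\le h(t)$.
Differentiating and using~(\ref{eq.LK}), we obtain
\begin{equation}\label{eq.pde}
U_t\ \le\ (1-\eps b)\,U_y+\eps k\,U_{yy}+\eps a\,(h-U).
\end{equation}
The same inequality holds for $-U$. On the two sides $y=0$ and $y=P$ we have
$|U|=|p|\le1$. The drift carries the excess of $|U|$ over $1$ out of the strip, and we
estimate the rate of this by the maximum principle.

Fix $\theta\in(0,1)$, and put
$$
\beta=P^{-1}\ln(1/\eps),\qquad E(t,y)=2e^{\beta(P-y-\theta t)} .
$$
We claim that $|U|<1+E$ on the half-strip when $\eps$ is small. This is true for $t=0$
and on the two sides. If it fails, there is a first $t>0$ at which equality occurs,
at some $y\in(0,P)$. Changing the sign of $U$ if necessary, we have at this point
$$
U=1+E,\qquad U_t\ge-\theta\beta E,\qquad U_y=-\beta E,\qquad U_{yy}\le\beta^2E,
$$
and also $h-U\le E(t,0)\le E/\eps$. Substituting in~(\ref{eq.pde}) and dividing by
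$\beta E$, we get
$$
1-\theta\ \le\ \eps b+\eps k\beta+a/\beta .
$$
The right-hand side tends to zero with $\eps$. This contradiction proves the claim,
and so
$$
h(t)\ \le\ 1+2\eps^{\theta t/P-1},\qquad t\ge0 .
$$
Now fix $t_2>t_1>(2n+1)P$, and choose $\theta$ with $\theta t_1/P-1>2n$. By
Lemma~\ref{l.decay}, there is $c'>0$ such that, for small $\eps$ and all $t\ge t_2$,
$$
|p(t)|\ \le\ h(t_1)\,\|e^{-\eps(t-t_1)\gamma}\|\ \le\
\bigl(1+o(\eps^{2n})\bigr)\bigl(1-c'\eps^{2n}\bigr)\ <\ 1 .
$$
Hence $T_\eps<t_2$.
\epf

Thus, for commensurable frequencies, no growth between $O(1)$ and $1/\eps$ occurs,
even when $\gamma$ is on the boundary of $\cL$. We do not study the rate of growth in
case~(b).

\sect{4. Asymptotics inside the cone}

In this section the frequencies are commensurable and $\gamma\in{\rm int}\,\cL$. Let
$$
\kappa\ =\ \max\{k\ge0\mid\gamma-k\omega^2\in\cL\}.
$$
This is the largest diffusion coefficient among all representations~(\ref{eq.LK}) of
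$\gamma$. It is positive and finite.

\begin{theorem}\label{th.asym}
Let Assumptions~1 and~2 hold, let the frequencies be commensurable, and let
$\gamma\in{\rm int}\,\cL$. Then
$$
T_\eps\ =\ P-\sqrt{2P\kappa\,\eps}+o(\sqrt\eps),\qquad\eps\to0 .
$$
\end{theorem}

\pf For a fixed $k>0$, put $y=\sqrt{2Pk\eps}$.

{\em Upper bound.} Let $k<\kappa$, so that $\gamma-k\omega^2\in{\rm int}\,\cL$.
Suppose that $T_\eps\ge P-y$ for a sequence $\eps\to0$, and let $f$ be an extremal
functional~(\ref{eq.ext}). The function $f(x(t))$ has a local maximum at $t=0$. Hence
$f(i\omega)=\eps f(\gamma)=O(\eps)$. Moreover,
$$
\sigma x(y-P)\ =\ e^{iy\omega+\eps(P-y)\gamma}\ =\
\one+iy\omega+\eps P(\gamma-k\omega^2)+O(\eps^{3/2}).
$$
Applying $f$ and using~(\ref{eq.ext}), we get $f(\gamma-k\omega^2)\le O(\sqrt\eps)$.
Since $f(\one)\to1$, this contradicts~(\ref{eq.int}). So $T_\eps<P-y$ for small $\eps$.

{\em Lower bound.} Let $k>\kappa$. Take the functional given by
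Lemma~\ref{l.cone}(i) for the vector $\gamma-k\omega^2$, and add to it a small positive
multiple of $\ell$. The resulting $f$ does not depend on $\eps$ and satisfies
$$
f(i\omega)=0,\qquad 0\le f(\gamma)<kf(\omega^2),\qquad
|f(e^{it\omega})|<f(\one)\quad\mbox{for }0<|t|<P .
$$
We claim that, for small $\eps$,
\begin{equation}\label{eq.low}
|f(x(-t))|<f(\one)\qquad\mbox{for all }t\in[\eps^{2/3},P-y].
\end{equation}
Otherwise the inequality fails along a sequence of pairs $(\eps,t)$ with $\eps\to0$
and $t$ convergent. The limit of $t$ must be $0$ or $P$. If $t\to0$, then
$$
|f(x(-t))|-f(\one)\ =\ -\bigl(f(\omega^2)+o(1)\bigr)t^2/2+O(\eps t),
$$
which is negative because $\eps=o(t)$. If $u=P-t\to0$, then
$$
|f(x(-t))|-f(\one)\ =\ -\bigl(f(\omega^2)+o(1)\bigr)u^2/2
+\eps P\bigl(f(\gamma)+o(1)\bigr),
$$
which is negative because $\eps P\le u^2/(2k)$. This proves~(\ref{eq.low}). The
quasipolynomial $f(x(t-P+y))$ now shows that the length $P-y-\eps^{2/3}$ is essential.

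It remains to let $k$ tend to $\kappa$ from both sides.
\epf

A regime may also contain modes whose damping does not vanish. Let $H$ be a fixed real
Hurwitz matrix with simple eigenvalues, and consider the block-diagonal matrix
$A_\eps\oplus H$. Its space of quasipolynomials is $\cP_{A_\eps}+\cP_H$. So its cut
tail point is at least $T_\eps$, and the conditions of Theorem~\ref{th.main} remain
necessary for boundedness. Call an eigenvalue $\mu$ of $H$ {\em resonant} if
$e^{iP\,{\rm Im}\,\mu}=\sigma$.

\begin{theorem}\label{th.log}
Let the hypotheses of Theorem~\ref{th.asym} hold, and let $H$ be as above. If $H$ has
no resonant eigenvalues, then $T_{cut}(A_\eps\oplus H)$ is bounded as $\eps\to0$.
Otherwise
$$
T_{cut}(A_\eps\oplus H)\ =\ \frac{1+o(1)}{\alpha}\,\ln\frac1\eps ,
$$
where $-\alpha$ is the largest real part of a resonant eigenvalue.
\end{theorem}

\pf Write $\cP_H=\cP_1\oplus\cP_2$, where $\cP_1$ corresponds to the resonant
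eigenvalues and $\cP_2$ to the others. We first find finitely many numbers
$a_1,\dots,a_L\ge0$ with sum $1$ such that
\begin{equation}\label{eq.av}
q(t)\ =\ \sum_{k=1}^La_k\sigma^kq(t-kP)\qquad\mbox{for all }q\in\cP_2,\ t\in\re .
\end{equation}
This is close to a theorem of Handelman~\cite{Ha} on multiples of polynomials; here is
a direct argument. By shift invariance, it suffices to consider $t=0$. If no such
numbers exist, then the linear form $q\mapsto q(0)$ on $\cP_2$ can be properly
separated from the convex hull of the forms $q\mapsto\sigma^kq(-kP)$, $k\ge1$. So, for
some $q$, the sequence $u_k=\sigma^kq(-kP)$, $k\ge0$, is not constant and satisfies
$u_k\le u_0$. The rational function $\sum_ku_k\zeta^k$ has at least one pole. All its
poles are of the form $\sigma e^{P\mu}$ with $\mu$ nonresonant, so they lie in the open
unit disc and off the positive half-line. The series $\sum_k(u_0-u_k)\zeta^k$ has the
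same poles in that disc and has nonnegative coefficients. This contradicts
Pringsheim's theorem, and~(\ref{eq.av}) follows.

{\em Upper bound.} Let $T=T_{cut}(A_\eps\oplus H)$, and take
$p=f(x(\cdot))+q_1+q_2$ with $q_j\in\cP_j$ and $p(T)=\|p\|_{\re_+}=1$. The
exponentials involved are linearly independent on $[0,1]$ also for $\eps=0$. Hence
the coefficients of $f,q_1,q_2$ are bounded as $\eps\to0$.

It suffices to consider sequences $\eps\to0$ along which $T\to\infty$. Put
$f_T(v)=f(x(T)v)$. Then $p(T+t)=f_T(x(t))+o(1)$ uniformly in $t\ge0$. So
$f_T(\one)\to1$, and $\|f_T\|\to1$ by~(\ref{eq.dense}). By~(\ref{eq.int}),
$f_T(\gamma)\ge\delta/2$ for small $\eps$. Using~(\ref{eq.av}) and the identity
$\sigma^kx(-kP)=e^{\eps kP\gamma}$, we obtain
$$
0\ \ge\ \sum_{k=1}^La_k\sigma^kp(T-kP)-p(T)\ \ge\
\eps P\delta/2-O(\eps^2)-2\|q_1\|_{[T-LP,\,T]} .
$$
If there are no resonant eigenvalues, then $q_1=0$ and this is impossible. Otherwise
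the last term is $O(e^{-\alpha T})$, and hence $T\le\alpha^{-1}\ln(1/\eps)+O(1)$.

{\em Lower bound.} Let $-\alpha+i\nu$ be a resonant eigenvalue, and let
$F(t)=\frac1n\sum_j\cos\omega_jt$. A shift by $P$ multiplies both $F(t)$ and
$\cos\nu t$ by $\sigma$. Both functions equal $1$ at $t=0$, and $|F(t)|<1$ for
$0<|t|<P$. Hence there is $\eta>0$ such that $|F(t)-u\cos\nu t|\le1-u/2$ for all $t$
and all $u\in[0,\eta]$. The quasipolynomial
$p(t)=\frac1n\ell(x(t))-\eta e^{-\alpha t}\cos\nu t$ therefore satisfies
$$
|p(t)|\ \le\ 1-\eta e^{-\alpha t}/2+g\eps t .
$$
At the first multiple of $P$ after $\alpha^{-1}\ln(1/\eps)$, we have
$|p|\ge1-O(\eps\ln(1/\eps))$. So, for each $\theta\in(0,1)$, the length
$\theta\alpha^{-1}\ln(1/\eps)$ is essential when $\eps$ is small.
\epf

\begin{remark}
{\em The proofs of Theorem~\ref{th.main}(a), Theorem~\ref{th.asym} and
Theorem~\ref{th.log} are unchanged if $\gamma$ is replaced by $\gamma+o(1)$, because
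the separating inequalities in them are strict. In particular, the first two results
apply to matrices $A_0+\eps B$, where $A_0$ has the simple eigenvalues $\pm i\omega_j$
and $-\gamma_j$ is the derivative of the eigenvalue $i\omega_j$ with respect to $\eps$.
We make no such claim when $\gamma$ is on the boundary of $\cL$.}
\end{remark}

\sect{5. The complexity of computing the cut tail point}

Let ${\mathcal D}$ be the class of block-diagonal matrices with blocks
$$
\begin{pmatrix}-\alpha_j&-\omega_j\\ \omega_j&-\alpha_j\end{pmatrix},
\qquad j=1,\dots,n,
$$
where the $\omega_j$ are distinct positive integers and the $\alpha_j\in(0,1]$ are
rational. Such matrices are normal, and their spectra are given explicitly. Let $N$ be
the length of the binary description of the matrix, and put
$Q=\min_j\omega_j/\min_j\alpha_j$. The function $e^{-\alpha_jt}\sin\omega_jt$ attains
its norm at $\omega_j^{-1}\arctan(\omega_j/\alpha_j)$. Together with~(\ref{eq.turan}),
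this gives
$$
\frac{\pi}{4\min_j\omega_j}\ \le\ T_{cut}(A)\ \le\ \frac{5d}{\min_j\alpha_j}.
$$
So $T_{cut}(A)$ is known in advance within the factor $7dQ$. We show that, unless
${\rm P}={\rm NP}$, no polynomial-time algorithm replaces this factor by a smaller
power of $dQ$.

\begin{theorem}\label{th.np}
Fix $\eta\in(0,1)$. Unless ${\rm P}={\rm NP}$, there is no polynomial-time algorithm
that, given $A\in{\mathcal D}$ of arbitrary dimension, returns a number $\tilde T$ with
$$
T_{cut}(A)\ \le\ \tilde T\ \le\
\max\bigl\{(dQ)^{1-\eta},\ 2^{N^{1-\eta}}\bigr\}\;T_{cut}(A).
$$
\end{theorem}

The proof needs an explicit counterpart of Lemma~\ref{l.out} inside the cone.

\begin{lemma}\label{l.in}
Let the frequencies be integers, and let $v=\gamma$ satisfy~{\rm(\ref{eq.int})}. If
$2\pi g\eps\le1$ and $4\pi ng(a+g)\eps<\delta$, then $T_\eps<2\pi$.
\end{lemma}

\pf Let $f$ be an extremal functional. The function $|f(e^{it\omega})|$ reaches $1$ on
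$[0,2\pi]$. By~(\ref{eq.coef}) and~(\ref{eq.ext}), $f(\one)\ge1-4\pi ng\eps$, and so
$f(\gamma)\ge\delta-4\pi nga\eps$. If $T_\eps\ge2\pi$, then~(\ref{eq.ext}) at
$t=-2\pi$ gives
$$
0\ \ge\ f(e^{2\pi\eps\gamma})-f(\one)\ \ge\ 2\pi\eps f(\gamma)-2n(2\pi g\eps)^2 .
$$
Thus $f(\gamma)\le4\pi ng^2\eps$, which contradicts the hypothesis.
\epf

For $S\subset\{1,\dots,r\}$, the {\em cut vector} $\xi_S$ has coordinates indexed by
the pairs $j<k$. A coordinate equals $1$ if exactly one of $j,k$ lies in $S$, and
equals $0$ otherwise. These vectors generate the {\em cut cone} ${\rm CUT}_r$. The
following result is due to Avis and Deza~\cite{AD}; see also~\cite[Section~4.4]{DL}.
\smallskip

\noindent\textbf{Theorem B.} {\em Given $r$ and a rational vector $\rho$, it is
NP-hard to decide whether $\rho\in{\rm CUT}_r$.}
\smallskip

The idea of the reduction is to include some modes that are almost undamped. They force
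the jumps in~(\ref{eq.LK}) to be close to sign changes, and sign changes correspond to
cuts.
\medskip

\noindent{\tt Proof of Theorem~\ref{th.np}.} We may assume that $r\ge3$ and that the
coordinates of $\rho$ are nonnegative integers. Put
$$
D=\binom r2,\qquad n=D+r+1,\qquad W=D!,\qquad R=1+\sum_{j<k}\rho_{jk},
$$
and let $\delta=1/(14Wr)$ and $M=100nR/\delta$. Note that $M$ is an even integer. Let
$\Lambda:\re^r\to\re^n$ be the linear map whose coordinates are
$$
\theta_k-\theta_j\quad(j<k),\qquad2\theta_j\quad(j=1,\dots,r),\qquad4\theta_1 .
$$
Using Kronecker's substitution, define
$$
\omega=\Lambda(M,M^2,\dots,M^r),\qquad\gamma=\delta\one+(\rho,0,\dots,0).
$$
The frequencies are positive integers. They are distinct, because their expansions in
base $M$ differ. We may take $g=R$.
\smallskip

\noindent{\tt Case 1. $\rho\in{\rm CUT}_r$.} Write $\rho=\sum_Sa_S\xi_S$ with
$a_S\ge0$ and $\xi_S\ne0$. Then $\sum_Sa_S\le R$. Let $\theta^S$ be $\pi$ times the
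indicator vector of $S$, and let $z_S=e^{i\Lambda\theta^S}$. We have
$\one-z_S=2(\xi_S,0,\dots,0)$, and so
$$
\gamma\ =\ \delta\one+\frac12\sum_Sa_S(\one-z_S).
$$
Take $t=\sum_k\theta^S_kM^{-k}$. Since $M$ is even, $M^jt$ differs from $\theta^S_j$
by at most $2\pi/M$ modulo $2\pi$. Hence $|e^{it\omega}-z_S|\le8\pi/M$. If $\|f\|=1$,
then~(\ref{eq.coef}) gives $f(z_S)\le1+16\pi n/M$, and therefore
$$
f(\gamma)\ \ge\ \delta-(\delta+R/2)(1-f(\one))-8\pi nR/M\ \ge\
\delta/2-R\,(1-f(\one)).
$$
By Lemma~\ref{l.in}, $T_\eps<2\pi$ whenever
\begin{equation}\label{eq.small}
\eps\ <\ \delta/(16\pi nR^2).
\end{equation}

\noindent{\tt Case 2. $\rho\notin{\rm CUT}_r$.} The cut cone has full dimension $D$,
since $\xi_{\{j\}}+\xi_{\{k\}}-\xi_{\{j,k\}}$ is twice a basis vector. So $\rho$
violates the inequality of some facet. That facet spans a hyperplane generated by $D-1$
cut vectors, whose minors of order $D-1$ form a normal vector. We obtain an integer
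vector $b$ with
$$
(b,\xi_S)\ge0\quad\mbox{for all }S,\qquad(b,\rho)\le-1,\qquad\sum_{j<k}|b_{jk}|\le W .
$$
Consider the trigonometric polynomial
$$
F(\theta)\ =\ \sum_{j<k}b_{jk}\cos(\theta_k-\theta_j)
+3W\Bigl(\,\sum_{j=1}^r\cos2\theta_j+\cos4\theta_1\Bigr).
$$
It satisfies $3Wr+2W\le F(0)\le7Wr$. We claim that $|F(\theta)|\le F(0)$ for all
$\theta$. Modulo $2\pi$, write $\theta=\theta^S+\varphi$ with $|\varphi_j|\le\pi/2$.
In passing from $\theta^S$ to $\theta$, the first sum changes by at most
$W\sum_j\varphi_j^2$. The second term decreases by at least
$24\pi^{-2}W\sum_j\varphi_j^2$. Hence
$$
F(\theta)\ \le\ F(\theta^S)\ =\ F(0)-2(b,\xi_S)\ \le\ F(0).
$$
On the other hand, $\cos2\theta_1+\cos4\theta_1\ge-9/8$, and so
$-F(\theta)\le W+3W(r+1/8)\le F(0)$. This proves the claim.

Let $f$ be the functional whose coefficients are those of the cosines in $F/F(0)$.
Then $f(e^{i\Lambda\theta})=F(\theta)/F(0)$, so $f(\one)=\|f\|=1$. Moreover,
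$$
f(\gamma)\ =\ \delta+(b,\rho)/F(0)\ \le\ -\delta .
$$
By Lemma~\ref{l.out}, under condition~(\ref{eq.small}) we have
$$
T_\eps\ >\ T_*\ :=\ \delta^2/(32n^2R^3\eps).
$$

It remains to choose $\eps$. Let $s\ge r$ be the length of the instance $(r,\rho)$,
and take $\eps=2^{-l}$. All numbers constructed above have length polynomial in $s$.
So there is an absolute constant $C$ with the following property. For $l\ge s^C$,
condition~(\ref{eq.small}) holds, the block-diagonal matrix $A_\eps$ with
$\alpha_j=\eps\gamma_j$ belongs to ${\mathcal D}$, and
$$
N\le s^Cl,\qquad dQ\le2^{\,l+s^C},\qquad T_*\ge2^{\,l-s^C}.
$$
Take $l=s^J$, where the integer $J$ is large in terms of $C$ and $\eta$. Then $A_\eps$
is constructed in polynomial time, and
$$
2\pi\max\bigl\{(dQ)^{1-\eta},\ 2^{N^{1-\eta}}\bigr\}\ <\ T_* .
$$
An algorithm as in the theorem would return $\tilde T<T_*$ in Case~1 and
$\tilde T>T_*$ in Case~2. It would thus decide membership in the cut cone, and
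Theorem~B completes the proof.
\epf

\begin{remark}
{\em The reduction uses exponentially large frequencies and exponentially small
dampings. Theorem~\ref{th.np} does not exclude efficient algorithms in a fixed
dimension, or for matrices with a moderate ratio $\max\omega_j/\min\alpha_j$. It is
therefore consistent with the fast computations reported in~\cite{KP}.}
\end{remark}

\sect{6. Examples}

\begin{ex}
{\em One oscillator. For $n=1$, the cone $\cL$ is the closed right half-plane,
$P=\pi/\omega$ and $\sigma=-1$. For $\gamma=1$, Theorem~\ref{th.asym} gives
$T_\eps=\pi/\omega-\sqrt{2\pi\eps/\omega^3}+o(\sqrt\eps)$. This agrees with the planar
equation $-\eps\sin\omega t+\omega\cos\omega t+\omega e^{-\eps t}=0$ of~\cite{KP}. By
Theorem~\ref{th.log}, the cut tail point of $A_\eps\oplus H$ is bounded unless the
imaginary part of some eigenvalue of $H$ is an odd multiple of $\omega$. For instance,
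it is bounded for the spectrum $\{-\eps\pm i,\,-1\pm2i\}$, and is asymptotic to
$\ln(1/\eps)$ for the spectrum $\{-\eps\pm i,\,-1\pm3i\}$.}
\end{ex}

\begin{ex}\label{ex.two}
{\em Two oscillators. Let $\omega=(k,l)$, where $k<l$ are coprime integers, and let
$\gamma$ be real. Then $P=\pi$ if $kl$ is odd, and $P=2\pi$ otherwise. The cone
$\cL\cap\re^2$ is the closed convex cone generated by the vectors $\one\pm\cos t\omega$.
The vector $\one-\cos t\omega$ at $t=2\pi/l$ shows that it contains $(1,0)$. It also
contains $(0,1)$ if $k\ge2$ (take $t=2\pi/k$), and if $k=1$ and $l$ is even (take
$\one+\cos\pi\omega$). In these cases it is the whole quadrant.

If $k=1$ and $l$ is odd, then $\one+\cos t\omega=\one-\cos(t+\pi)\omega$. Since
$1-\cos lt\le l^2(1-\cos t)$ and $\omega^2\in\cL$, the cone is
$\{0\le\gamma_2\le l^2\gamma_1\}$.

So $T_\eps$ has order $1/\eps$ if $k=1$, $l$ is odd and $\gamma_2>l^2\gamma_1$. In all
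other cases it is bounded. In those cases, apart from the borderline one ($k=1$, $l$
odd, $\gamma_2=l^2\gamma_1$), we have $\gamma-\delta\one\in\cL$ for small $\delta>0$,
and Theorem~\ref{th.asym} applies with
$\kappa=\min\{\gamma_1/k^2,\ \gamma_2/l^2\}$.}
\end{ex}

\begin{ex}
{\em A string with a power law of damping. Let $\omega_j=j$ and $\gamma_j=j^{\,\nu}$ for
$j=1,\dots,n$, where $n\ge3$ and $\nu>0$. For $\nu<2$ there is $c_\nu>0$ such that
$$
\gamma\ =\ c_\nu\int_0^\infty(\one-\cos t\omega)\,t^{-1-\nu}\,dt .
$$
If $f(\one)=\|f\|=1$, then $f(\cos t\omega)$ is at most $1$ and has mean zero, so
$f(\gamma)>0$. Hence $\gamma\in{\rm int}\,\cL$ and $T_\eps\to2\pi$. For $\nu=2$, which
is the Kelvin--Voigt law, $\gamma=\omega^2\in\cL$, and $T_\eps$ is bounded by
Theorem~\ref{th.main}(c). For $\nu>2$ we have $\gamma_3>9\gamma_1$. By
Example~\ref{ex.two}, the first and third harmonics alone then make $T_\eps$ of order
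$1/\eps$.}
\end{ex}

\end{document}
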